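# Uniform approximation by quantum probability metrics ends at the nuclear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum probability metric (QPM) encodes probability measures as quantum states and compares them in trace distance. McCarty showed that every Polish space has a QPM, and that on $\mathbb R^n$ the dual functions of the Fock QPM are dense in the bounded, uniformly continuous functions. Here we determine how far the second result extends among linear spaces, over all choices of encoding. A separable Fréchet space has a QPM with this property if and only if it is nuclear. The theorem thus extends to spaces of smooth functions, but fails on every infinite-dimensional separable Banach space, even if mixed states are allowed. On Hilbert space, all bounded, uniformly continuous functions of $Tx$ can be approximated exactly when the operator $T$ is Hilbert–Schmidt. The lower bound uses two distant lattice cosets, built from a secret-sharing scheme, whose quantum states nearly coincide. We also find the optimal cost of approximation in every finite dimension, up to absolute constants.

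---

Which functions of a data point can be read from a quantum state that encodes it? A *feature map* on $X$ assigns to each $x$ a state $\hat\rho_x$, a positive operator of trace one on a separable Hilbert space. A probability measure $\mu$ is then encoded as $\hat\mu=\int\hat\rho_x\,d\mu(x)$. Each bounded self-adjoint operator $\hat F$, or *observable*, gives a *dual function*
$$F(x)=\operatorname{tr}(\hat\rho_x\hat F).$$
Following McCarty [1], we call $\frac12\|\hat\mu-\hat\nu\|_1$ a QPM if the states $\hat\rho_x=|x\rangle\langle x|$ are pure, the feature map is a closed embedding, and $\mu\mapsto\hat\mu$ is injective. The same distance appears in [2] as the kernel trace distance. The basic example is the Fock QPM on a real Hilbert space, whose coherent states satisfy $\langle x|y\rangle=e^{-|x-y|^2/2}$.

Theorem 4 of [1] gives a QPM on every Polish space. Theorem 5 of [1] states that the Fock dual functions form a dense subspace of $BUC(\mathbb R^n)$, the bounded, uniformly continuous functions with the supremum norm. We ask whether some QPM has this second property in infinite dimensions.

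Call a feature map *admissible* if each of its dual functions is uniformly continuous, as it must be for them to form a subspace of $BUC(X)$. Our infinite-dimensional lower bounds assume nothing else. They require no purity, smoothness, translation symmetry, or common modulus of continuity.

### Known obstructions

Nemirovskii and Semenov [3] found a uniformly continuous function on the Hilbert ball that is not a uniform limit of functions with uniformly continuous second derivatives. This already rules out the Fock QPM on $\ell_2$, but says nothing about rougher feature maps. Indeed, functions with Lipschitz gradients are dense in $BUC(\ell_2)$ [4]. Zahradník [5] ruled out another approximation scheme, by $\ell_1$-uniformly continuous partitions of unity. A general feature map supplies no such partition, since the observables used for different functions need not commute.

Our thresholds parallel those of Sazonov and Minlos for characteristic functionals [6, 7]. The closest method is that of Banaszczyk [8], who used lattices and volume estimates in nonnuclear spaces to construct groups with no nontrivial continuous unitary representations.

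### The Hilbert–Schmidt threshold

We first measure how much of a Hilbert space a feature map can resolve (SI Appendix, 1.1).

**Theorem 1.** *Let $T:H\to H'$ be a bounded operator between separable real Hilbert spaces. If $T$ is Hilbert–Schmidt, the Fock dual functions uniformly approximate $h\circ T$ for every $h\in BUC(H')$. Otherwise, for every admissible feature map on $H$ there is a Lipschitz $h:H'\to[-1,1]$ such that $\|h\circ T-F\|_\infty\ge1$ for all dual functions $F$.*

No encoding therefore improves on the Fock threshold. Beyond it, some function is approximated no better than it is by zero. The proof produces finitely supported measures $\mu_n,\nu_n$ whose supports stay a fixed distance apart, although $\|\hat\mu_n-\hat\nu_n\|_1\to0$. The same failure occurs on the unit sphere of $\ell_2$, so bounding the data does not help.

These measures are assembled from pairs of lattice cosets, like the two logical states of a Gottesman–Kitaev–Preskill code [9]. A volume argument alone would only force the singular values of $T$ to be $O(i^{-1/2})$. To reach square summability, we spread one bit over many blocks of coordinates, using the secret-sharing scheme of Komargodski, Naor and Yogev [10].

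### Nuclear spaces

A real Fréchet space is *nuclear* if its topology comes from Hilbertian seminorms $p_1\le p_2\le\cdots$ such that the natural maps $H_{j+1}\to H_j$ between the associated Hilbert spaces are Hilbert–Schmidt [11]. We prove in SI Appendix, 1.2:

**Theorem 2.** *A separable Fréchet space $X$ has a QPM whose dual functions form a dense subspace of $BUC(X)$ if and only if $X$ is nuclear. If $X$ is not nuclear, then for every admissible feature map some uniformly continuous $h:X\to[-1,1]$ is at distance at least $1$ from all dual functions.*

Uniform approximation thus holds on $\mathbb R^{\mathbb N}$, on the Schwartz space, and on $C^\infty[0,1]$. It fails on $L^2[0,1]$ and on every $C^k[0,1]$. A nuclear Banach space is finite-dimensional, so among Banach spaces the range of Theorem 5 of [1] cannot be enlarged.

### The cost in finite dimensions

On $\mathbb R^d$, what can be improved is the size of the observables. We fix the bandwidth by requiring
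$$\tfrac12\|\hat\rho_x-\hat\rho_y\|_1\le|x-y|,\tag{1}$$
as holds for the Fock QPM. Let $M_d(\eta)$ be the infimum of all $M$ for which some QPM satisfying (1) approximates every $1$-Lipschitz $h:\mathbb R^d\to[-1,1]$ within $\eta$, using observables of norm at most $M$. The estimate in [1] gives $M_d(\eta)\le\exp(C_d/\eta^2)$. The true order is as follows (SI Appendix, 1.3).

**Theorem 3.** *For $0<\eta\le\frac12$, up to absolute constant factors,*
$$M_1(\eta)\asymp\frac1{\sqrt\eta},\qquad M_2(\eta)\asymp\frac1{\eta\sqrt{\log(1/\eta)}},\qquad M_d(\eta)\asymp\frac d\eta\quad(d\ge3).$$

Here the QPM may depend on $\eta$, and the lower bound uses purity. The optimal cost is only linear in the dimension. For the maximum mean discrepancy with a normalized kernel, no finite budget suffices: fitting all sign patterns on $N$ points with margin $\eta$ requires norm at least $\eta\sqrt N$. Comparisons between that metric and transport distances are studied in [12, 13].

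### Future work

We do not characterize the general metric spaces on which uniform approximation is possible. In particular, we do not know whether some metric space admits it with quantum states but not with mutually commuting ones. Theorem 1 also invites an analogue in which $|Tx|$ is replaced by an arbitrary seminorm.

### References

1. L. S. McCarty, Quantum-inspired probability metrics define a complete, universal space for statistical learning. arXiv:2508.21086 (2025).
2. A. Castellanos, A. Korba, P. Mozharovskyi, H. Janati, Kernel trace distance: quantum statistical metric between measures through RKHS density operators. arXiv:2507.06055 (2025).
3. A. S. Nemirovskii, S. M. Semenov, On polynomial approximation of functions on Hilbert space. *Math. USSR Sb.* **21** (1973).
4. J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces. *Israel J. Math.* **55** (1986).
5. M. Zahradník, $l_1$-continuous partitions of unity on normed spaces. *Czechoslovak Math. J.* **26** (1976).
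6. V. V. Sazonov, A remark on characteristic functionals. *Theory Probab. Appl.* **3** (1958).
7. R. A. Minlos, Generalized random processes and their extension to a measure. *Trudy Moskov. Mat. Obshch.* **8** (1959).
8. W. Banaszczyk, *Additive Subgroups of Topological Vector Spaces* (Springer, 1991).
9. D. Gottesman, A. Kitaev, J. Preskill, Encoding a qubit in an oscillator. *Phys. Rev. A* **64** (2001).
10. I. Komargodski, M. Naor, E. Yogev, How to share a secret, infinitely. *IEEE Trans. Inf. Theory* **64** (2018).
11. A. Pietsch, *Nuclear Locally Convex Spaces* (Springer, 1972).
12. T. Vayer, R. Gribonval, Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *J. Mach. Learn. Res.* **24** (2023).
13. M. Pegoraro, Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715 (2026).
14. R. T. Powers, E. Størmer, Free states of the canonical anticommutation relations. *Commun. Math. Phys.* **16** (1970).
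15. D. Hensley, Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proc. Amer. Math. Soc.* **79** (1980).
16. J. Milnor, D. Husemoller, *Symmetric Bilinear Forms* (Springer, 1973), Chapter II.
17. C. A. Akemann, The dual space of an operator algebra. *Trans. Amer. Math. Soc.* **126** (1967).
18. L. Gross, Potential theory on Hilbert space. *J. Funct. Anal.* **1** (1967).
19. C. Gartland, M. Ostrovskii, Y. Rabani, R. Young, $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434 (2026).

---

## SI Appendix, Materials and Methods

### 1 Proofs

For operators, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. For an operator-valued function $u$, put $\|u\|_{L^2}^2=\int\|u(x)\|_2^2\,dx$ and $\tilde u(k)=\int u(x)e^{-2\pi ik\cdot x}dx$. The dual of a lattice $\Lambda$ is $\Lambda^*=\{k:k\cdot\Lambda\subseteq\mathbb Z\}$. The Euclidean unit ball has volume $\omega_d\le(2\pi e/d)^{d/2}$, and $C$ denotes absolute constants.

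We use four classical results.

- **Powers–Størmer [14].** For positive trace-class operators, $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$.
- **Hensley [15].** A one-dimensional marginal of the uniform measure on a symmetric convex body has an even, unimodal density $f$. If its variance is $\sigma^2$, then $f(0)\le1/(\sqrt2\,\sigma)$.
- **Minkowski–Hlawka [16].** Each $\mathbb R^d$ contains a lattice of covolume at most $\omega_d$ whose nonzero vectors have length at least $1$.
- **Conway–Thompson [16].** For an absolute $c_0>0$, each $\mathbb R^d$ contains a self-dual lattice whose nonzero vectors have squared length at least $c_0d$.

#### 1.1 Theorem 1

*Uniform approximation of all $h\circ T$ holds for the Fock QPM when $T$ is Hilbert–Schmidt, and fails with error $1$ for every admissible feature map otherwise.*

The first two lemmas apply to any Fréchet space $X$. Lemma 1, a form of Akemann's weak compactness criterion [17], extracts a modulus of continuity from admissibility.

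**Lemma 1.** *Given an admissible feature map and $\beta>0$, there are a finite-rank projection $P$ and a continuous seminorm $q$ such that $\|P^\perp(\hat\rho_x-\hat\rho_y)P^\perp\|_1\le\beta$ whenever $q(x-y)\le1$.*

*Proof.* Suppose not, and let $q_1\le q_2\le\cdots$ generate the topology. Inductively, apply the failure with $q=nq_n$ and $P=Q_1+\dots+Q_{n-1}$. This gives $A_n=\hat\rho_{x_n}-\hat\rho_{y_n}$ and a finite-rank projection $Q_n\le P^\perp$ with $\|Q_nA_nQ_n\|_1>\beta$, where $x_n-y_n\to0$.

The operators $S_n=\operatorname{sgn}(Q_nA_nQ_n)$ have orthogonal supports. Hence $\sum_it_iS_i$ is an observable for every bounded real sequence $(t_i)$. Its dual function is uniformly continuous, so $\sum_it_i\operatorname{tr}(S_iA_n)\to0$. Thus the sequences $(\operatorname{tr}S_iA_n)_i$ tend weakly to zero in $\ell_1$, and by Schur's theorem they tend to zero in norm. But $\operatorname{tr}(S_nA_n)>\beta$. ∎

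Let $p,q$ be continuous seminorms. A *$(p,q)$-comb* consists of a finite-dimensional subspace $E\subseteq X$, a full-rank lattice $\Lambda\subset E$, a vector $z\in E$, and a random vector $v$ uniform on a symmetric convex body in $E\cap\{q\le1\}$, such that:

- **(C1)** $p\ge2$ on $z+\Lambda$.
- **(C2)** $\mathbb E(k\cdot v)^2\ge1$ for all $k\in\Lambda^*$ with $k\cdot z\notin\mathbb Z$.

So the cosets $\Lambda$ and $z+\Lambda$ are far apart, but only high frequencies distinguish them.

**Lemma 2.** *Fix $p$, and suppose that a $(p,q)$-comb exists for every $q$. Then for every admissible feature map there are sets $A,B$ at $p$-distance at least $2$, and finitely supported probability measures $\mu_n$ on $A$ and $\nu_n$ on $B$, with $\|\hat\mu_n-\hat\nu_n\|_1\to0$. The function*
$$h(x)=\min\{2,\operatorname{dist}_p(x,A)\}-1$$
*is at distance at least $1$ from every dual function.*

*Proof.* Fix $\beta>0$. Take $P,q$ from Lemma 1, and take a $(p,q)$-comb of dimension $d$ and covolume $V$. Set
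$$N(k)=\big(\mathbb E|e^{2\pi ik\cdot v}-1|^2\big)^{1/2}.$$
This function is even and subadditive. If $\mathbb E(k\cdot v)^2\ge1$, then the density $f$ of $k\cdot v$ has total variation $2f(0)\le\sqrt2$. Integration by parts gives $|\mathbb Ee^{2\pi ik\cdot v}|\le\frac12$, so $N(k)\ge1$. By (C2),
$$k\in\Lambda^*\text{ and }N(k)<1\quad\Longrightarrow\quad k\cdot z\in\mathbb Z.\tag{2}$$

Let $\Pi$ be a half-open fundamental parallelepiped of $R\Lambda$, and put $\chi=(\operatorname{vol}\Pi)^{-1/2}1_\Pi$. Choose the integer $R$ so large that $\mathbb E\|\chi(\cdot+v)-\chi\|_{L^2}^2\le\beta$. For an arbitrary $a\in X$, define on $E$
$$u(x)=\chi(x)\,(P^\perp\hat\rho_{a+x}P^\perp)^{1/2}.$$
This is measurable, since the feature map is weakly continuous with separable range, and $\|u\|_{L^2}\le1$. Plancherel's theorem and the Powers–Størmer inequality give
$$\int N(k)^2\|\tilde u(k)\|_2^2\,dk=\mathbb E\|u(\cdot+v)-u\|_{L^2}^2\le4\beta.$$
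Let $u_0$ be the part of $u$ with frequencies in $\{N<\frac12\}$. Then $\|u-u_0\|_{L^2}\le4\sqrt\beta$.

For $s\in E/\Lambda$, consider the periodization
$$G_u(s)=V\sum_{x\in s+\Lambda}u(x)^\dagger u(x).$$
The Fourier coefficient of $G_{u_0}$ at $k\in\Lambda^*$ is $\int\tilde u_0(l)^\dagger\tilde u_0(l+k)\,dl$. It vanishes unless $N(k)<1$, so (2) shows that $G_{u_0}(s+z)=G_{u_0}(s)$ almost everywhere. For uniform $s$, Cauchy–Schwarz gives $\mathbb E\|G_u(s)-G_{u_0}(s)\|_1\le8\sqrt\beta$. Hence some $s$ satisfies
$$\|G_u(s)-G_u(s+z)\|_1\le16\sqrt\beta.$$

Every coset of $\Lambda$ has exactly $R^d$ points in $\Pi$. Let $\mu$ and $\nu$ be uniform on $a+((s+\Lambda)\cap\Pi)$ and $a+((s+z+\Lambda)\cap\Pi)$. Their supports are at $p$-distance at least $2$ by (C1), and we have shown that
$$\|P^\perp(\hat\mu-\hat\nu)P^\perp\|_1\le16\sqrt\beta.$$

To remove the projections, construct $m$ such pairs, in translates $a_i+\Pi$ at mutual $p$-distance at least $2$. This is possible because $\Pi$ is bounded and $p\ne0$. Write $D_i$ for their differences of states, and let $D=\frac1m\sum_i\epsilon_iD_i$ with independent uniform signs. Then $\mathbb E\|D\|_2^2\le4/m$, and
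$$\|D\|_1\le\|P^\perp DP^\perp\|_1+2\sqrt{\operatorname{rank}P}\,\|D\|_2.$$
For large $m$, some choice of signs gives $\|D\|_1\le17\sqrt\beta$. A negative sign just exchanges the two members of a pair. So $D$ is again the difference of two encoded probability measures whose supports are $2$-separated.

Repeat this for $\beta=1/n$, keeping each new translate at $p$-distance at least $2$ from all earlier ones. Let $A$ and $B$ be the unions of the supports of the resulting $\mu_n$ and $\nu_n$. Then $\int h\,d(\nu_n-\mu_n)=2$, while $\int F\,d(\nu_n-\mu_n)\to0$ for every dual function $F$. ∎

To build combs we need a linear secret-sharing scheme in which the number of bits held by party $j$ is bounded independently of the number of parties. The construction below is essentially that of [10].

Let $J$ be a finite nonempty set of positive integers, called parties, with positive weights of total $W$. Call $S\subseteq J$ *heavy* if its weight is at least $W/2$, and *light* otherwise.

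**Lemma 3.** *If $d_j\ge2^j$ for $j\in J$, there are a subspace $\mathcal C_0\subseteq\bigoplus_{j\in J}\mathbb F_2^{d_j}$ and a coset $\mathcal C_1$ of it with this property: $\mathcal C_1$ contains a vector vanishing on all blocks in $U\subseteq J$ if and only if $U$ is light.*

*Proof.* For $b\in\mathbb F_2$, consider all families of bits $(r_S)_{S\subseteq J}$ with $r_\emptyset=0$ and with $r_S=b$ for every heavy $S$. For each nonempty $S$ with largest element $j$, place the bit $r_S+r_{S\setminus\{j\}}$ in block $j$. That block receives at most $2^{j-1}$ bits, and we fill the rest with zeros. The resulting vectors form $\mathcal C_b$.

Suppose the blocks in $U$ vanish. Removing the elements of $U$ in decreasing order shows that $r_U=r_\emptyset=0$. For $b=1$, this forces $U$ to be light.

Conversely, if $U$ is light, set $r_S=1$ exactly when $S\not\subseteq U$. This is a valid family for $b=1$, and $r_S=r_{S\setminus\{j\}}$ whenever $j\in U$. ∎

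**Lemma 4.** *If $T$ is not Hilbert–Schmidt and $p(x)=|Tx|$, then $H$ contains a $(p,q)$-comb for every continuous seminorm $q$.*

*Proof.* Choose $\delta>0$ with $q(x)\le|x|/\delta$. There are orthonormal vectors $e_i$ and numbers $t_i\in(0,1]$ such that
$$t_i\to0,\qquad\sum_it_i^2=\infty,\qquad\Big|T\sum_ix_ie_i\Big|^2\ge\sum_it_i^2x_i^2.$$
For compact $T$, use its singular vectors. For noncompact $T$, use an infinite-dimensional subspace on which $T$ is bounded below.

Group the $e_i$ with $2^{-j}<t_i\le2^{1-j}$ into block $j\ge1$. Let $d_j$ be its dimension, and give it weight $4^{-j}d_j$. The weights have infinite sum, while blocks with $d_j<2^j$ contribute at most $1$. We can therefore choose a finite set $J$ of blocks, all with $d_j\ge2^j$, whose total weight $W$ is as large as we wish. On their span $E$, put
$$|x|_*^2=\sum_{j\in J}4^{-j}|x_j|^2\le|Tx|^2,$$
where $x_j$ now denotes the component in block $j$.

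Choose a Conway–Thompson lattice $L_j$ in each block. Identify $L_j/2L_j$ with $\mathbb F_2^{d_j}$, and set $L=\bigoplus_jL_j$. With the cosets of Lemma 3, define
$$\Lambda_b=\{x\in L:\ x\bmod2L\in\mathcal C_b\}.$$
Then $\Lambda_0$ is a lattice containing $2L$, and $\Lambda_1=z_1+\Lambda_0$ for some $z_1$.

If $x\in\Lambda_1$, the blocks on which $x$ vanishes form a light set. On each remaining block, $|x_j|^2\ge c_0d_j$. Thus
$$|x|_*^2\ge c_0W/2\qquad(x\in\Lambda_1).\tag{3}$$

Now let $k\in\Lambda_0^*\subseteq\frac12L$. If the blocks on which $k$ is nonzero form a light set, Lemma 3 gives an $x\in\Lambda_1$ that vanishes on all of them. Then $k\cdot z_1=k\cdot(z_1-x)\in\mathbb Z$. Consequently,
$$|k|_*^2\ge c_0W/8\qquad(k\in\Lambda_0^*,\ k\cdot z_1\notin\mathbb Z).\tag{4}$$

Let $v$ have independent coordinates, those in block $j$ being uniform on $[-\delta2^{-j}/\sqrt W,\ \delta2^{-j}/\sqrt W]$. Then $|v|\le\delta$, and
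$$\mathbb E(k\cdot v)^2=\frac{\delta^2|k|_*^2}{3W}.$$
Put $\tau=\delta\sqrt{c_0/24}$, $\Lambda=\tau\Lambda_0$ and $z=\tau z_1$. Equation (4) gives (C2). Since $\tau$ does not depend on $W$, equation (3) gives (C1) once $W$ is large. ∎

*Proof (Theorem 1).* Lemmas 2 and 4 prove the negative statement, since the function in Lemma 2 is a Lipschitz function of $Tx$.

For the positive statement we use Gaussian smoothing, as in [18]. Fix an orthonormal basis $(e_i)$ of $H$ and independent standard normal variables $\xi=(\xi_i)$. In $L^2$ of their law, the vectors
$$|x\rangle=\exp\Big(\sum_ix_i\xi_i-|x|^2\Big)$$
have the coherent-state inner products. By the Cameron–Martin formula, multiplication by a bounded function $G(\xi/2)$ has dual function $\mathbb EG(x+\xi/2)$. As $T$ is Hilbert–Schmidt, $T\xi=\sum_i\xi_iTe_i$ converges almost surely and in mean square.

Bounded Lipschitz functions are dense in $BUC(H')$, so we may assume that $h$ is bounded and $1$-Lipschitz. Given $\varepsilon>0$, choose $n$ with $\sum_{i>n}|Te_i|^2\le\varepsilon^2$. On the span of $e_1,\dots,e_n$, choose a probability density $\kappa$ with $\tilde\kappa\in C_c^\infty$ and $\int|Ty|\kappa(y)\,dy\le\varepsilon$.

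Let $\gamma$ be the density of $(\xi_1,\dots,\xi_n)/2$. Dividing Fourier transforms gives $\kappa=\kappa'*\gamma$ for a real Schwartz function $\kappa'$. Multiplication by the bounded random variable
$$\int h(T\xi/2+Ty)\,\kappa'(y)\,dy$$
then has dual function
$$F(x)=\mathbb E\int h\Big(Tx+Ty+\tfrac12\sum_{i>n}\xi_iTe_i\Big)\kappa(y)\,dy.$$
It follows that $\|F-h\circ T\|_\infty\le2\varepsilon$. ∎

**Corollary 1.** *No feature map on the unit sphere of $\ell_2$ has dual functions that form a dense subspace of its bounded, uniformly continuous functions.*

*Proof.* The map $x\mapsto|x\rangle$ above sends $\ell_2$ uniformly continuously into the unit sphere of a separable real Hilbert space. It takes points at distance at least $2$ to points at distance at least $1$. Compose it with any admissible feature map on that sphere, and apply Lemmas 2 and 4 with $T=I$. A bounded Lipschitz function equal to $-1$ on the image of $A$ and to $1$ on the image of $B$ cannot be approximated. ∎

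#### 1.2 Theorem 2

*A separable Fréchet space has a QPM with dual functions dense in $BUC(X)$ if it is nuclear. Otherwise, approximation fails with error $1$ for every admissible feature map.*

We show that a space without combs has rapidly shrinking volumes. The use of volume decay to detect nuclearity follows [8].

Let $p\le q$ be continuous seminorms with closed unit balls $B_p,B_q$. For a $d$-dimensional subspace $E$ on which $p$ is a norm, write
$$r_E(q,p)=\left(\frac{\operatorname{vol}(B_q\cap E)}{\operatorname{vol}(B_p\cap E)}\right)^{1/d}.$$

**Lemma 5.** *If there is no $(p,q)$-comb, then $r_E(q,p)\le4\pi e/\sqrt d$ for every such $E$.*

*Proof.* Let $v$ be uniform on $B_q\cap E$, and choose coordinates in which its covariance is the identity. The Gaussian maximizes entropy at fixed covariance, so
$$\operatorname{vol}(B_q\cap E)\le(2\pi e)^{d/2}.$$
Take $\Lambda^*$ to be a Minkowski–Hlawka lattice. Then (C2) holds for every $z$, so (C1) must fail for every $z$. The $\Lambda$-translates of $2B_p\cap E$ therefore cover $E$, which implies
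$$2^d\operatorname{vol}(B_p\cap E)\ge\operatorname{covol}\Lambda\ge\omega_d^{-1}\ge\big(d/(2\pi e)\big)^{d/2}.$$
Divide the two estimates. ∎

**Lemma 6.** *Fix $d$ and $\varepsilon>0$. If $r_E(q,p)\le\varepsilon$ for every such $E$ of dimension $d$, then $B_q$ lies within $p$-distance $d\varepsilon$ of a subspace of dimension less than $d$.*

*Proof.* Otherwise we can choose $x_1,\dots,x_d\in B_q$, each at $p$-distance more than $d\varepsilon$ from the span of its predecessors. Then $p$ is a norm on their span $E$, and we measure volume in this basis. Since $B_q$ contains the convex hull of the $\pm x_i$,
$$\operatorname{vol}(B_q\cap E)\ge2^d/d!\ge(2/d)^d.$$
Hahn–Banach gives functionals $|f_i|\le p$ with $f_i(x_l)=0$ for $l<i$ and $f_i(x_i)>d\varepsilon$. Their matrix is triangular, so
$$\operatorname{vol}(B_p\cap E)<\big(2/(d\varepsilon)\big)^d.$$
Hence $r_E(q,p)>\varepsilon$, a contradiction. ∎

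*Proof (Theorem 2).* Suppose that for every $p$ there is a $q$ with no $(p,q)$-comb. Enlarging $q$ preserves this property, so we may take $q\ge p$. Volume ratios multiply along a chain of seminorms. Four applications of Lemma 5 thus give, for every $p$, a $q$ with
$$r_E(q,p)\le(4\pi e)^4/d^2$$
in every dimension $d$.

By Lemma 6, for every $n\ge0$ the ball $B_q$ lies within $p$-distance $C/(n+1)$ of a subspace of dimension at most $n$. A locally convex space in which every $p$ admits such a $q$ is nuclear; this is Mityagin's criterion [11, §9.4]. So if $X$ is not nuclear, some $p$ has a $(p,q)$-comb for every $q$, and Lemma 2 supplies the required function.

Conversely, let $X$ be nuclear. Take the seminorms $p_j$ of the definition, with natural maps $\pi_j:X\to H_j$. Form the direct sum of coherent states
$$|x\rangle=\bigoplus_{j\ge1}2^{-j/2}|\pi_jx\rangle,\qquad\langle x|y\rangle=\sum_{j\ge1}2^{-j}e^{-p_j(x-y)^2/2}.$$
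The trace distance $(1-\langle x|y\rangle^2)^{1/2}$ tends to zero exactly when $x-y\to0$. The feature map is therefore a uniform embedding, and in particular admissible. Its image is closed because $X$ is complete.

Given $h\in BUC(X)$ and $\varepsilon>0$, choose $j$ and $\delta$ so that $|h(x)-h(y)|\le\varepsilon$ whenever $p_j(x-y)\le\delta$. The function
$$x\mapsto\inf_y\big[h(y)+2\|h\|_\infty\,p_j(x-y)/\delta\big]$$
is within $\varepsilon$ of $h$, and is a bounded Lipschitz function of $\pi_jx$. Apply Theorem 1 to the map $H_{j+1}\to H_j$. It shows that observables on summand $j+1$ approximate this function uniformly.

The dual functions are therefore dense in $BUC(X)$. Since $BUC(X)$ determines probability measures, $\mu\mapsto\hat\mu$ is injective, and we have a QPM. ∎

#### 1.3 Theorem 3

*The optimal observable norm has order $\eta^{-1/2}$ for $d=1$, order $\eta^{-1}(\log(1/\eta))^{-1/2}$ for $d=2$, and order $d/\eta$ for $d\ge3$.*

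For the lower bound we place random signs on a sparse set, a device also used for transport metrics in [19].

*Proof (lower bound).* Suppose a QPM satisfying (1) attains error $\eta$ with observables of norm at most $M$. Choose a real, smooth, compactly supported $\chi$ with $\|\chi\|_{L^2}=1$ and $\|\nabla\chi\|_{L^2}\le\frac12$. Put $u(x)=\chi(x)\hat\rho_x$.

Purity gives $u^2=\chi^2\hat\rho$ and, with (1), $\|\hat\rho_x-\hat\rho_y\|_2\le\sqrt2|x-y|$. Hence
$$\|u\|_{L^2}=1,\qquad\|u(\cdot+y)-u\|_{L^2}\le2|y|,\qquad\int|k|^2\|\tilde u(k)\|_2^2\,dk\le d.\tag{5}$$

Choose a lattice $\Lambda$ with minimum distance at least $8\eta$ and covolume $V\le\omega_d(8\eta)^d$. Fix $z$ with $|z|=4\eta$, and let a prime denote translation by $z$, so that $u'(x)=u(x+z)$. For a uniform coset $s+\Lambda$ and independent uniform signs $\epsilon_x$, set
$$Z=V\sum_{x\in s+\Lambda}\epsilon_x\big(u(x)^2-u'(x)^2\big).$$
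The values $h(x)=2\eta\epsilon_x$ and $h(x+z)=-2\eta\epsilon_x$ extend to a $1$-Lipschitz function bounded by $1$. Its approximating dual function has the same signs at these points, with magnitude at least $\eta$. Pairing the corresponding observable with $Z$ and averaging gives
$$M\,\mathbb E\|Z\|_1\ge2\eta.\tag{6}$$

Define $c(x)=\mathbb E_\epsilon[\epsilon_x\operatorname{sgn}Z]$, using the coset through $x$. This is a self-adjoint contraction. Bessel's inequality gives $\sum_{x\in s+\Lambda}c(x)^2\le I$. Integrating over cosets, we obtain
$$\int c(x)^2dx\le VI,\qquad\mathbb E\|Z\|_1=\operatorname{Re}\langle u-u',c(u+u')\rangle_{L^2}.\tag{7}$$

Put $t=d/(32\pi e\eta)$, so that $V\omega_dt^d\le2^{-d}$. Split $u=u_0+u_1$ into frequencies $|k|\le t$ and $|k|>t$. By (5),
$$b:=\|u_1\|_{L^2}\le C\eta/\sqrt d.$$
The first part of (7) says that $\|cA\|_{L^2}\le\sqrt V\|A\|_2$ for each constant operator $A$. By Fourier inversion, Cauchy–Schwarz and (5), both $\|cu_0\|_{L^2}$ and $\|cu_0'\|_{L^2}$ are at most
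$$a:=\Big(2dV\int_{|k|\le t}\frac{dk}{1+|k|^2}\Big)^{1/2}.$$
The integral is at most $\pi$ for $d=1$, equals $\pi\log(1+t^2)$ for $d=2$, and is at most $3\omega_dt^{d-2}$ for $d\ge3$. In these three cases, respectively,
$$a\le C\sqrt\eta,\qquad a\le C\eta\sqrt{\log(1/\eta)},\qquad a\le C2^{-d/2}\eta.$$

The inner product in (7) equals
$$\langle u-u',c(u_0+u_0')\rangle+\langle c(u_0-u_0'),u_1+u_1'\rangle+\langle u_1-u_1',c(u_1+u_1')\rangle.$$
Therefore
$$\mathbb E\|Z\|_1\le16\eta a+4ab+4b^2.$$
In the three cases this is at most $C\eta^{3/2}$, $C\eta^2\sqrt{\log(1/\eta)}$ and $C\eta^2/d$. Comparison with (6) proves the lower bounds. ∎

*Proof (upper bound).* We take $|x\rangle=\Psi(\cdot-x)$, where $\Psi$ has finitely many components in $L^2(\mathbb R^d)$. It is enough to construct components with $\|\Psi\|_{L^2}^2\le\frac12$ and $\|\partial_e\Psi\|_{L^2}^2\le\frac12$ for all unit vectors $e$. Appending a wide Gaussian component then makes the norm $1$ while keeping $\|\partial_e\Psi\|_{L^2}\le1$, which implies (1).

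The result is a QPM. Multiplication observables on the Gaussian component determine $\mu$. Also, $|\langle x|y\rangle|$ is a continuous function of $x-y$ that is less than $1$ away from the origin and vanishes at infinity. So the feature map is a closed embedding.

**Case $d\ge3$.** Choose $J$ with $2^{-J}\le\eta<2^{1-J}$, and let $\gamma_j$ be the centered Gaussian density with covariance $4^{-j}I/d$. Use the components
$$(\alpha2^{-j}\gamma_j)^{1/2}\quad(0\le j\le J),\qquad\alpha=2^{-J}/(4d).$$
Since $\|\partial_e\sqrt{\gamma_j}\|_{L^2}^2=4^jd/4$, both required bounds hold.

For $j\ge1$, write $\gamma_{j-1}=\gamma_j*\kappa_j$, where $\kappa_j$ is Gaussian with covariance $3\cdot4^{-j}I/d$. Put $h_0=h$ and $h_j=h-h*\kappa_j$, so that $|h_j|\le2^{1-j}$. The observable that multiplies component $j$ by $2^jh_j/\alpha$ has norm at most $16d/\eta$. Its dual function is
$$\sum_{j=0}^Jh_j*\gamma_j=h*\gamma_J,$$
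which is within $\eta$ of $h$.

**Case $d\le2$.** Here we also use interference between components. Write $\|f\|_{H^1}^2=\|f\|_{L^2}^2+\|\nabla f\|_{L^2}^2$. Fix a smooth radial $\theta\ge0$ supported in the unit ball, with $\int\theta^2=1$, and put $\varphi_r(y)=r^{-d}\theta(y/r)^2$. Take $r=1$ if $d=1$, and $r=\eta^{1/4}$ if $d=2$.

Let $Y$ be the smooth radial vector field with $\operatorname{div}Y=\varphi_r-\varphi_\eta$. By Gauss's law it vanishes for $|y|\ge r$, and satisfies
$$|Y(y)|\le C\max(|y|,\eta)^{1-d},\qquad|\nabla Y(y)|\le C\max(|y|,\eta)^{-d}.$$
Thus $\|Y\|_{H^1}\le C\eta^{-d/2}$.

Next choose $g$ equal to $1$ on $\{|y|\le r\}$. For $d=1$, a fixed cutoff has $\|g\|_{H^1}\le C$. For $d=2$, take
$$g(y)=\min\Big\{1,\frac{\log_+(1/|y|)}{\log(1/r)}\Big\},\qquad\|g\|_{H^1}\le\frac C{\sqrt{\log(1/\eta)}}.$$
Integration by parts gives
$$(h*\varphi_\eta)(x)=\int h(y)\varphi_r(y-x)\,dy+\int\nabla h(y)\cdot Y(y-x)\,g(y-x)\,dy.$$

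Use the components $\sqrt{\varphi_r}$, $Y$ and $g$, each rescaled to have $H^1$ norm $\frac13$. The first integral is the dual function of a multiple of $h$ acting on the first component. That observable has norm at most $Cr^{-2}$. The second integral is the dual function of a self-adjoint off-diagonal block that couples $g$ to $Y$ through a multiple of $\nabla h$. That observable has norm at most $C\|Y\|_{H^1}\|g\|_{H^1}$.

Since $\|h-h*\varphi_\eta\|_\infty\le\eta$, we conclude that
$$M_d(\eta)\le C\big(r^{-2}+\eta^{-d/2}\|g\|_{H^1}\big).$$
This is at most $C\eta^{-1/2}$ for $d=1$, and at most $C/(\eta\sqrt{\log(1/\eta)})$ for $d=2$. ∎
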